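# When are minimum residual iterations optimal at a fixed Frobenius distance from the identity?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Complex linear systems are considered whose matrix satisfies $\|I-M\|_{\mathrm F}^2\le\gamma$, has no eigenvalue of modulus below $\delta$, and has an eigenvector basis with condition number at most $\kappa$. The number $\gamma>1$ is fixed and not an integer, $m=\lfloor\gamma\rfloor$, and $\delta\to0$. For a fixed residual tolerance and every fixed $\kappa>1$, the minimum residual method is shown to be asymptotically optimal in the worst case among all algorithms based on matrix–vector products, including randomized ones that use $M^{\mathrm H}$. The optimal number of products is asymptotic to $2m\log(1/\delta)/\log\log(1/\delta)$. For $\kappa=1+\delta^\alpha$ and randomized algorithms that use only $M$, the coefficient $2m$ is replaced by exactly $2m-(m-1)\min(2\alpha,1)$. Tolerances that decrease as a power of $\delta$ are covered as well.

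KEY WORDS: minimum residual method; superlinear convergence; non-normal matrix; matrix–vector complexity; randomized algorithms; deflation

## 1. INTRODUCTION

Suppose that the system $Mx=b$ is to be solved to the tolerance

$$\|b-Mx\|\le\varepsilon\|b\| \tag{1}$$

and that $M$ belongs to the class $\mathcal M$ of complex matrices, of any order $n$, with

$$M=V\Lambda V^{-1},\qquad \|V\|\|V^{-1}\|\le\kappa,\qquad \min_i|\lambda_i|\ge\delta,\qquad \|I-M\|_{\mathrm F}^2\le\gamma \tag{2}$$

where $\Lambda=\operatorname{diag}(\lambda_i)$. Kaporin [1] analysed the minimum residual method (GMRES [2]) on this class, motivated by preconditionings that reduce $\gamma$. With $L=\log(1/\delta)$, he showed that the worst-case iteration number has the order $\gamma L/\log L$.

His lower bound concerns polynomials in $M$ applied to $b$. We ask whether the same cost is forced on every solver, and what part $\kappa$ plays in the answer. A solver could, for instance, find the few small eigenvalues from random starting vectors and deflate them, or it could use $M^{\mathrm H}$.

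A *two-sided algorithm* is given $b$, $n$ and the parameters in (1), (2). It chooses vectors $v$ one after another, obtains either $Mv$ or $M^{\mathrm H}v$ at the price of one product, and finally returns $x$. Its choices are arbitrary measurable functions of earlier results and of random numbers, and arithmetic is exact. A *one-sided algorithm* uses only $Mv$.

Let $k_1$ and $k_2$ be the least numbers of products with which a one-sided and a two-sided algorithm, respectively, achieve (1) with probability at least $2/3$ for every $M\in\mathcal M$ and every $b$. Let $k_{\mathrm{MR}}$ be the worst-case iteration number of the minimum residual method started from zero. Clearly $k_2\le k_1\le k_{\mathrm{MR}}$.

Throughout the paper we fix a non-integer $\gamma>1$ and numbers $\alpha,\beta\ge0$, $\kappa_0>0$, $0<\varepsilon_0<1$, and we set

$$m=\lfloor\gamma\rfloor,\qquad \kappa=1+\kappa_0\delta^\alpha,\qquad \varepsilon=\varepsilon_0\delta^\beta,\qquad \Psi=\frac{2L}{\log L-\log\log L}$$

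All statements concern sufficiently small $\delta$. Implied constants depend only on the five fixed numbers, and $k\simeq c\Psi$ means $k=(c+O(1/\log L))\Psi$. The main results are

$$k_2\simeq(m+\beta)\Psi\qquad\text{for every fixed }\kappa>1\text{, that is, for }\alpha=0 \tag{3}$$

$$k_1\simeq\bigl(m+\beta-(m-1)\min(\alpha,\tfrac12)\bigr)\Psi\qquad\text{for every }\alpha\ge0 \tag{4}$$

They are to be compared with $k_{\mathrm{MR}}\simeq(m+\beta)\Psi$, which holds for every $\alpha\ge0$. Thus any fixed amount of non-normality, however small, makes the minimum residual method optimal, with the exact constant and the first correction term. For $m\ge2$ the method ceases to be optimal when $\kappa-1$ is a positive power of $\delta$, although its own iteration number does not change to this order.

The optimality of Krylov methods among deterministic algorithms is a classical subject, see Reference [3]. Lower bounds for randomized algorithms were developed in References [4, 5]. The closest results are the following recent ones.

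- Dereziński, Epperly and Meyer [6] proved that two-sided algorithms need $\Omega(\operatorname{cond}(M)\log(1/\varepsilon))$ products, within a factor of about four of the known upper bound. Shamir [7] gave a simpler proof of a bound of this order.
- Chen et al. [8] proved that the degree of the best residual polynomial on a compact set is, up to a constant factor, a lower bound for one-sided algorithms on normal matrices with spectrum in that set.

These results place no restriction on the number of eigenvalues away from 1, so they do not apply at a fixed $\gamma$. They also leave a constant factor undetermined, whereas (3) and (4) differ precisely in that factor.

We borrow from References [4, 5] the principle that the unobserved part of a Gaussian matrix stays random, and from Reference [4] the idea of measuring progress by a determinant. Our upper bound combines a randomized block Krylov space, as in Reference [9], with a rescaled deflation preconditioner of the type given in Reference [10]. For Hermitian positive definite matrices, Kahl and Rittich [11, Proposition 4.3] showed that a deflation subspace of accuracy $\sqrt\delta$ is sufficient. The same mechanism underlies the value $1/2$ in (4).

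Section 2 contains the upper bounds and Section 3 the lower bound, which is the main part of the paper. Consequences for preconditioning are noted in Section 4. Four auxiliary lemmas are proved in the Appendix.

## 2. UPPER BOUNDS FOR THE NUMBER OF PRODUCTS

Schur's inequality gives $\sum|1-\lambda_i|^2\le\gamma$. Hence at most $m$ eigenvalues have modulus less than

$$\vartheta=1-\sqrt{\gamma/(m+1)}>0$$

We also use the following observation. For fixed $C,c>0$, the decreasing tail of the sequence $(C/k)^{k/2}$ crosses the level $\delta^cL^{O(1)}$ at

$$k\simeq c\Psi \tag{5}$$

Indeed, at the crossing $k(\log k+O(1))=2cL$, which gives $\log k=\log L-\log\log L+O(1)$.

### 2.1. The minimum residual method

The first theorem provides the point of comparison. It uses the polynomial and the example of Reference [1], with the small eigenvalues counted individually.

**Theorem 1**
For every $\alpha\ge0$ one has $k_{\mathrm{MR}}\simeq(m+\beta)\Psi$.

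*Proof*
For $k<n$, take the residual polynomial whose zeros $\lambda_1,\dots,\lambda_k$ are the eigenvalues farthest from 1. By the arithmetic–geometric mean inequality, the residual $r^k$ satisfies

$$\frac{\|r^k\|}{\|b\|}\le\kappa\prod_{i=1}^k\frac{2|1-\lambda_i|}{|\lambda_i|}\le\kappa\,\delta^{-m}\left(\frac{4\gamma}{\vartheta^2k}\right)^{k/2}$$

The upper bound follows from (5).

For the lower bound, let $\rho^2=(\gamma-m)/(2p)$, where $p$ is the largest integer with $\rho^p\ge\delta^{m+\beta}$. Then $p\simeq(m+\beta)\Psi$. Let $M\in\mathcal M$ be the diagonal matrix formed by the zeros of

$$Q(z)=(z^m-\delta^m)((1-z)^p-\rho^p)$$

The values at zero of the Lagrange basis polynomials are $w_j=-Q(0)/(\lambda_jQ'(\lambda_j))$. Choose $|b_j|^2=|w_j|$. A residual polynomial $P$ of degree less than $m+p$ satisfies $\sum w_jP(\lambda_j)=1$, so the Cauchy–Schwarz inequality gives

$$\frac{\|b\|}{\|P(M)b\|}\le\sum_j|w_j|\le\frac1{(1-\delta)^p-\rho^p}+\frac{\delta^m\rho^{1-p}}{(1-\rho)((1-\rho)^m-\delta^m)}$$

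The right-hand side is $1+o(1)+O(\rho\delta^{-\beta})$, which is less than $1/\varepsilon$. □

### 2.2. A faster method for nearly normal matrices

Let $0<\alpha\le1/2$ and $g=\vartheta/(m+1)$. We assume $n>m$, since otherwise $m$ products determine $M$. The method has two integer parameters $d$ and $d'$.

1. Draw an $n\times m$ standard complex Gaussian matrix $\Omega$. With at most $m(d+2)$ products, compute an orthonormal basis $W$ of $\mathcal K=\operatorname{range}[\Omega,M\Omega,\dots,M^{d+1}\Omega]$ together with $MW$.

2. Let $\sigma_1\le\sigma_2\le\cdots$ be the singular values of $MW$, with $\sigma_0=0$ and $\sigma_i=\infty$ for $i>\dim\mathcal K$. Let $s$ be the least index with $\sigma_{s+1}-\sigma_s\ge g/2$. Multiply the first $s$ right singular vectors by $W$ to obtain $U$, and set $P=UU^{\mathrm H}$, $M_{11}=U^{\mathrm H}MU$.

3. Set
$$D_1=\delta^{-\alpha}P+I-P,\qquad D_2=\delta^\alpha UM_{11}^{-1}U^{\mathrm H}+I-P$$
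Apply $d'$ minimum residual iterations to $D_1MD_2y=D_1b$ and return $x=D_2y$. If $M_{11}$ is singular, return zero.

**Theorem 2**
Let $0<\alpha\le1/2$. There are $d\simeq(1-\alpha)\Psi$ and $d'\simeq(\alpha+\beta)\Psi$ such that, for every $M\in\mathcal M$, with probability $1-O(d^{-2})$ the method achieves (1) for all $b$. Its budget of products is

$$m(d+2)+d'\simeq(m+\beta-(m-1)\alpha)\Psi$$

*Proof*
Scale $V$ so that its singular values lie in $[1,\kappa]$. Let $Q$ be its unitary polar factor and $M_0=Q\Lambda Q^{\mathrm H}$. Then $\|V-Q\|$ and $\|M-M_0\|$ are $O(\delta^\alpha)$.

Order the eigenvalues by increasing modulus and put $\lambda_0=0$. Since $|\lambda_{m+1}|\ge\vartheta$, there is a least $s_*\le m$ with $|\lambda_{s_*+1}|-|\lambda_{s_*}|\ge g$, and $|\lambda_{s_*}|\le mg\le1-g$. Call an index $j\le s_*$ *admissible* if $|\lambda_{j+1}|-|\lambda_j|\ge g/4$.

We first show that $\mathcal K$ nearly contains the first $j$ eigenvectors for each admissible $j\ge1$. Let $J$ index the $d$ eigenvalues farthest from 1 among $\lambda_{j+1},\dots,\lambda_n$, or all of them if there are fewer. The polynomial $\phi(z)=(1-z)\prod_{i\in J}(z-\lambda_i)$ satisfies

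$$|\phi(\lambda_i)|\ge(g/4)^{d+1}\quad(i\le j),\qquad |\phi(\lambda_i)|\le|1-\lambda_i|(4\gamma/d)^{d/2}\quad(i>j)$$

Split $V=[V_1,V_2]$ and $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$ after position $j$, and let $\Omega_1,\Omega_2$ be the corresponding row blocks of $V^{-1}\Omega$. With probability $1-O(d^{-2})$,

$$\|\Omega_1^+\|\le d,\qquad \|(I-\Lambda_2)\Omega_2\|_{\mathrm F}\le d$$

The first bound holds because $\Omega_1$ is a $j\times m$ standard Gaussian matrix multiplied by a matrix with bounded inverse. The second is Markov's inequality. The columns of

$$Z=\phi(M)\Omega\,\Omega_1^+\phi(\Lambda_1)^{-1}=V_1+V_2\phi(\Lambda_2)\Omega_2\Omega_1^+\phi(\Lambda_1)^{-1}$$

lie in $\mathcal K$, and $\|Z-V_1\|\le(C/d)^{d/2}$. By (5), we can choose $d\simeq(1-\alpha)\Psi$ so that

$$\|Z-V_1\|\le\xi:=\delta^{1-\alpha}/L\le\delta^\alpha \tag{6}$$

Assume from now on that (6) holds for all admissible $j\ge1$.

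The orthogonal projector onto $\operatorname{range}Z$ is within $O(\delta^\alpha)$ of the spectral projector $P_0$ of $M_0$ for $\lambda_1,\dots,\lambda_j$. Consider the compression of $M^{\mathrm H}M$ to $\mathcal K$, split according to $\operatorname{range}Z$ and its orthogonal complement. Its off-diagonal blocks are $O(\delta^\alpha)$. Its first diagonal block has the eigenvalues $|\lambda_i|^2+o(1)$, $i\le j$, and its second is bounded below by $|\lambda_{j+1}|^2-o(1)$.

For $j=s_*$ this gives $\sigma_i=|\lambda_i|+o(1)$ for $i\le s_*$ and $\sigma_{s_*+1}\ge|\lambda_{s_*+1}|-o(1)$. The latter bound is also valid if $s_*=0$. Hence the computed index $s$ is admissible. If $s=0$, then $D_1=D_2=I$ and $\|M^{-1}\|=O(1)$, and we may pass to the last paragraph of the proof.

Otherwise take $j=s$. A perturbation $F$ of a Hermitian matrix moves a spectral projector with a fixed gap by $O(\|F\|)$ [12]. Therefore $\|P-P_0\|=O(\delta^\alpha)$. In an orthonormal basis beginning with $U$, the blocks of $M$ consequently satisfy

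$$\|M_{12}\|=O(\delta^\alpha),\qquad \|M_{22}^{-1}\|=O(1) \tag{7}$$

The block $M_{21}$ requires a finer bound. Given $y\in\mathbf C^s$, choose $z\in\operatorname{range}Z$ with $Pz=Uy$ and $\|z\|\le2\|y\|$, and put $w=z-Uy$. Since $w\in\mathcal K$ is orthogonal to $U$, the definition of $U$ gives $Mw\perp MUy$ and $\|Mw\|\ge(g/2)\|w\|$. Thus $\|MUy\|\le\|Mz\|$ and $\|w\|=O(\|Mz\|)$, and (7) yields

$$\|PMz\|\le\|M_{11}y\|+O(\delta^\alpha)\|Mz\|$$

By (6), $Mz$ is within $O(\xi)\|y\|$ of the invariant subspace $\operatorname{range}V_1$, so

$$\|(I-P)Mz\|\le O(\delta^\alpha)\|Mz\|+O(\xi)\|y\|$$

Adding these inequalities, we obtain

$$\|M_{21}y\|\le\|Mz\|\le2\|M_{11}y\|+O(\xi)\|y\| \tag{8}$$

The inverse of $M_{11}-M_{12}M_{22}^{-1}M_{21}$ is a block of $M^{-1}$ and has norm at most $\kappa/\delta$. Together with (7) and (8), this gives

$$(\delta/\kappa)\|y\|\le2\|M_{11}y\|+O(\delta/L)\|y\|$$

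Hence $\|M_{11}^{-1}\|=O(1/\delta)$, and (8) shows that $\delta^\alpha\|M_{21}M_{11}^{-1}\|=o(1)$. The preconditioned matrix

$$D_1MD_2=\begin{bmatrix}I&\delta^{-\alpha}M_{12}\\ \delta^\alpha M_{21}M_{11}^{-1}&M_{22}\end{bmatrix}$$

therefore has a bounded inverse. Its Frobenius distance from $I$ is bounded too, because the off-diagonal blocks have rank at most $m$.

By Lemma A1 and (5), some $d'\simeq(\alpha+\beta)\Psi$ iterations reduce the preconditioned residual by the factor $\varepsilon\delta^\alpha$. Since $\|D_1\|\|D_1^{-1}\|\le\delta^{-\alpha}$, inequality (1) follows. □

*Remark 1*
For $\alpha>1/2$ the class $\mathcal M$ is contained in the one for $\alpha=1/2$. Thus Theorems 1 and 2 give the upper bounds in (3) and (4) in all cases.

## 3. ON OPTIMALITY AMONG ALL ALGORITHMS

We now show that the above counts cannot be reduced. An $m\times m$ matrix $S$ will be hidden in a Schur complement of size about $\delta$. A determinant estimate shows that too few products leave one rank-one change of $S$ undetected, and this change can make $S$ almost singular. If the algorithm has succeeded, its answer also solves the almost singular system. Almost singular systems that remain solvable in this way are too rare for success to be likely.

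**Theorem 3**
Let $c=m+\beta-(m-1)\min(\alpha,1/2)$. There exist an integer $k\simeq c\Psi$ and a random matrix $M\in\mathcal M$ of order $3k+2m$ such that, for $b=e_1$, every one-sided algorithm using fewer than $k$ products achieves (1) with probability $O(1/k)$. If $\alpha=0$, the same holds for every two-sided algorithm.

*Proof*
**Step 1. The random matrix.** Let $\ell$ be a large constant, to be chosen in Step 3. Let $k$ be the largest integer with

$$(512\,\mathrm e^\ell k)^{-k/2}\ge\delta^c \tag{9}$$

Then $k\simeq c\Psi$ by (5). Put $N=3k+m$, and let $\omega=1$ if $\alpha=0$ and $\omega=N^{-3}\delta^\alpha$ if $\alpha>0$. Write a square matrix as $F=F_1+\mathrm i\omega F_2$ with Hermitian $F_1,F_2$, and define the real Euclidean norm

$$|F|^2=\|F_1\|_{\mathrm F}^2+\|F_2\|_{\mathrm F}^2,\qquad\text{so that}\qquad \|F\|_{\mathrm F}\le|F|\le\|F\|_{\mathrm F}/\omega$$

Let $\mu$ be the Gaussian probability measure on $\mathbf C^{N\times N}$ with density proportional to $\exp(-N^2|A-I|^2)$.

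Fix $\theta\le1/(4m)$ small enough for Lemma A4. Lemma A3 provides sets $\mathcal A\subset\mathcal A^+$ with

$$\mu(\mathcal A)\ge\mathrm e^{-C_0N^2},\qquad \mu(\mathcal A^+)\le2\mu(\mathcal A) \tag{10}$$

where $C_0$ depends only on $\theta$. The set $\mathcal A^+$ contains the $N^{-7}$-neighbourhood of $\mathcal A$ in the norm $|\cdot|$. On $\mathcal A^+$, the quantities $\|A\|$, $\|A^{-1}\|$ and $|A-I|$ are at most 2.

Draw $A$ from $\mu$ conditioned on $\mathcal A$. Independently, draw $S$ uniformly from

$$\mathcal S=\{S\in\mathbf C^{m\times m}:|S-\operatorname{diag}(1,2,\dots,m)|\le\theta\}$$

Let $E$ consist of the first $m$ columns of $I_N$. Set

$$B=N^{-3}E,\qquad D=\operatorname{diag}(1/N,1,\dots,1),\qquad \delta_1=3N^2\delta$$

$$M=\begin{bmatrix}H&B^{\mathrm H}\\B&A\end{bmatrix},\qquad H=B^{\mathrm H}A^{-1}B+\delta_1DSD \tag{11}$$

By Lemma A4, $M\in\mathcal M$.

We use $(A,H)$ as coordinates and write $S=S(A,H)$. Let $\nu(\mathcal T)$ denote the Lebesgue measure of $\delta_1D\mathcal TD$. The joint law of $(A,H)$ is

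$$\frac{\mathrm d\mu(A)\,\mathrm dH}{\mu(\mathcal A)\,\nu(\mathcal S)}\qquad\text{on}\quad\{A\in\mathcal A,\ S(A,H)\in\mathcal S\} \tag{12}$$

On this set $\|H\|\le1$. Also $\nu(\mathcal S)\ge\mathrm e^{-O(L)}$.

**Step 2. What the algorithm observes.** By conditioning on its random numbers, we may assume that the algorithm is deterministic. We stop it after $k-1$ products on every input, and we reveal $H$ free of charge. A product with $M$ or $M^{\mathrm H}$ is then obtained from one product with $A$ or $A^{\mathrm H}$. After the output $x=(x_1,x_2)$, we append the product $Ax_2$.

Orthonormalize the vectors within each of the two types, replacing redundant or missing products by new ones with $A$. This gives matrices $X,Y$, each with orthonormal columns and with $k$ columns in total. The observed data are $AX$ and $A^{\mathrm H}Y$, and $x_2\in\operatorname{range}X$. For $\alpha>0$ the matrix $Y$ is empty.

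For fixed $H$, the matrices that give the same run as $A$ form the affine space

$$\mathcal F=\{A':A'X=AX,\ A'^{\mathrm H}Y=A^{\mathrm H}Y\}$$

which we call a *fibre*. Both $x$ and its residual are constant on a fibre. Each observation is linear once the earlier ones are given. Successive conditioning therefore shows that the conditional measure $\mu_{\mathcal F}$ has density proportional to $\exp(-N^2|A-I|^2)$ on $\mathcal F$.

**Step 3. A determinant estimate.** Write $\operatorname{vol}F=\det(F^{\mathrm H}F)^{1/2}$. Fix $H$, and let $A$ have the unconditioned law $\mu$. We have

$$\operatorname{vol}[E,AX]\,\operatorname{vol}[E,A^{\mathrm H}Y]=d_1d_2\cdots d_k$$

where $d_j$ is the distance of the $j$th result from the span of $E$ and the earlier results of the same type.

Before that result is revealed, choose a $k$-dimensional subspace orthogonal to $E$, to all earlier results, and to all vectors submitted so far, including the current one. This is possible since $N=3k+m$. Conditionally on the past, the projection of the result onto this subspace is a centred complex Gaussian vector with covariance $(1+\omega^2)(2N^2)^{-1}I$. The reason depends on the case.

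- If $\alpha=0$, then $A-I$ has independent complex Gaussian entries. Its block complementary to the earlier columns of $Y$ on the left and of $X$ on the right is independent of the past.
- If $\alpha>0$, we may condition on the earlier products with $A_1$ and $A_2$ separately. The compressions of $A_1-I$ and $A_2$ to the complement of the earlier vectors remain independent Gaussian Hermitian matrices.

It follows that $d_j^2\ge\chi_j/(32k^2)$, where the $\chi_j$ are independent gamma variables with shape $k$ and scale 1. Since

$$\mathbf E(k/\chi_j)^{k-1}=k^{k-1}/(k-1)!\le\mathrm e^k$$

Markov's inequality gives

$$d_1d_2\cdots d_k\ge(32\,\mathrm e^\ell k)^{-k/2} \tag{13}$$

outside a set of $\mu$-measure at most $\exp(k^2-\ell k(k-1))$.

This holds for every fixed $H$. Integrating over $\|H\|\le1$, we see that under the law (12) inequality (13) fails with probability at most

$$\exp\bigl(16C_0k^2+O(L)+k^2-\ell k(k-1)\bigr)$$

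Choose $\ell=16C_0+3$. As $L=o(k^2)$, this probability is at most $\mathrm e^{-k^2}$.

Let $\mathcal G_H$ be the set of $A\in\mathcal A$ with $S(A,H)\in\mathcal S$ for which both (1) and (13) hold. It remains to bound the probability that $A\in\mathcal G_H$. In Steps 4–6 we fix $H$ and a fibre $\mathcal F$ that meets $\mathcal G_H$.

**Step 4. Consequences of a small residual.** Let $(r_1,r_2)$ be the residual on $\mathcal F$, and take any $A\in\mathcal F\cap\mathcal A^+$. Eliminating $x_2$ gives

$$\delta_1DS(A,H)Dx_1=e_1+f,\qquad f=-r_1+B^{\mathrm H}A^{-1}r_2$$

Here $\|f\|\le\varepsilon_1:=(1+\varepsilon_0)/2<1$. The vector $z=\delta_1Dx_1/N$ is constant on $\mathcal F$ and satisfies

$$S(A,H)z=a\,e_1+f',\qquad 1-\varepsilon_1\le|a|\le2,\qquad f'\perp e_1,\qquad \|f'\|\le1/N \tag{14}$$

Applying (14) at a point of $\mathcal G_H$ shows that $\|z\|$ lies between two positive constants. In particular, $1/\|x_1\|=O(N\delta)$.

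**Step 5. An unobserved direction.** Let $R$ and $R'$ be the projections of $E$ onto the orthogonal complements of $\operatorname{range}AX$ and $\operatorname{range}A^{\mathrm H}Y$. They are constant on $\mathcal F$. Denote their singular values by

$$1\ge s_1\ge\dots\ge s_m,\qquad 1\ge s_1'\ge\dots\ge s_m'$$

We have $\operatorname{vol}[E,AX]=\operatorname{vol}R\,\operatorname{vol}(AX)$, and similarly for $R'$. Since $\|A\|\le2$, inequalities (9) and (13) imply

$$\prod_{i=1}^ms_is_i'\ge2^k\delta^c$$

On the other hand, $x_2\in\operatorname{range}X$ gives $\|Rx_1\|\le N^3\|Bx_1+Ax_2\|\le N^3\varepsilon$. Thus $s_m=O(N^4\delta^{1+\beta})$.

For $m=1$ these two estimates contradict each other, so $\mathcal G_H$ is empty and the proof is complete. Let $m\ge2$ and $\alpha'=\min(\alpha,1/2)$. Divide the product by $s_ms_1'$ and use $c-1-\beta=(m-1)(1-\alpha')$. For some $i<m$ we obtain

$$s_i\,s'_{m+1-i}\ge2^{k/m}\delta^{1-\alpha'} \tag{15}$$

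The first $i$ right singular vectors of $R$ and the first $m+1-i$ right singular vectors of $R'$ span subspaces of $\mathbf C^m$ whose dimensions add up to $m+1$. Let $u$ be a unit vector in both, and put

$$q=R(R^{\mathrm H}R)^{-1}u,\qquad p=R'(R'^{\mathrm H}R')^{-1}u$$

Then $\|q\|\le1/s_i$, $\|p\|\le1/s'_{m+1-i}$, and

$$E^{\mathrm H}p=E^{\mathrm H}q=u,\qquad q^{\mathrm H}AX=0,\qquad Y^{\mathrm H}Ap=0 \tag{16}$$

For $\alpha\le1/2$, inequality (15) gives

$$\delta\,|pq^{\mathrm H}|\le N^3\,2^{-k/m} \tag{17}$$

For $\alpha>1/2$ we take $p=q$ instead. Then (16) still holds because $Y$ is empty. Inequality (17) also holds, because all $s'_j$ equal 1 and $|qq^{\mathrm H}|=\|q\|^2$.

**Step 6. Making $S$ almost singular.** Let $|t|\le2m+1$, with $t$ complex if $\alpha=0$ and real if $\alpha>0$. Define

$$v=\frac{D^{-1}u}{\|D^{-1}u\|},\qquad \Delta=\frac{t\,\delta_1N^6}{\|D^{-1}u\|^2}\,pq^{\mathrm H},\qquad T_t(A)=(A^{-1}+\Delta)^{-1}$$

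By (17), $|\Delta|=O(\zeta)$, where $\zeta=N^{11}2^{-k/m}$ is smaller than every power of $1/N$. By (16), the injective map $T_t$ takes a neighbourhood of $\mathcal F\cap\mathcal A$ in $\mathcal F$ into $\mathcal F$, and

$$S(T_t(A),H)=S(A,H)-t\,vv^{\mathrm H} \tag{18}$$

We claim that $T_t$ nearly preserves $\mu_{\mathcal F}$. For $A\in\mathcal F\cap\mathcal A$ and $A'=T_t(A)$, one has $A-A'=A\Delta A'=A'\Delta A$. Hence $\|A-A'\|_{\mathrm F}=O(\zeta)$ and

$$(A-A')-(A-A')^{\mathrm H}=A\Delta A'-A^{\mathrm H}\Delta^{\mathrm H}A'^{\mathrm H}$$

The skew-Hermitian parts of $A$ and $\Delta$ are $O(\omega)$ and $O(\omega\zeta)$ in the Frobenius norm. The skew-Hermitian part of $A'^{-1}$, and hence that of $A'$, is $O(\omega)$. The last display is therefore $O(\omega\zeta)$, so that $|A-A'|=O(\zeta)$. Consequently $A'\in\mathcal A^+$, and the Gaussian density changes by a factor $1+o(1)$.

The derivative of $T_t$ is $F\mapsto A'A^{-1}FA^{-1}A'$. It differs from the identity by $O(\zeta)$ as an operator in the Frobenius norm. Its determinant on the tangent space of $\mathcal F$ is thus $1+O(N^2\zeta)$. For every Borel set $\mathcal B\subset\mathcal F\cap\mathcal A$ we conclude that

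$$\mu_{\mathcal F}(T_t\mathcal B)\ge\tfrac12\mu_{\mathcal F}(\mathcal B) \tag{19}$$

Now let $A\in\mathcal F\cap\mathcal G_H$ and $S=S(A,H)$. The matrix (18) is singular at

$$t_0(A)=1/(v^{\mathrm H}S^{-1}v)$$

The definition of $\mathcal S$ gives $|t_0|\le2m$, and $\operatorname{Im}t_0=O(\omega)$ when $\alpha>0$. In either case, a uniformly chosen admissible $t$ satisfies $|t-t_0(A)|\le1/N$ with probability at least $1/(CN^2)$. By averaging, there is a $t$ for which

$$\mathcal B=\{A\in\mathcal F\cap\mathcal G_H:|t-t_0(A)|\le1/N\}\quad\text{has}\quad\mu_{\mathcal F}(\mathcal B)\ge\frac{\mu_{\mathcal F}(\mathcal G_H)}{CN^2} \tag{20}$$

For $A\in\mathcal B$ and $S'=S(T_t(A),H)$, there is a unit vector $y$ with $\|y^{\mathrm H}S'\|\le1/N$. Relation (14) applies to $S'$, because $T_t(A)\in\mathcal F\cap\mathcal A^+$. Multiplying it by $y^{\mathrm H}$ shows that the first entry of $y$ is $O(1/N)$. After deleting that entry and renormalizing, we find that $S'$ lies in

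$$\mathcal E=\{S:\ |S|\le C_1,\ \ \|y^{\mathrm H}S\|\le C_1/N\ \text{ for some unit }y\perp e_1\}$$

The constant $C_1$ does not depend on $H$ or $\mathcal F$.

**Step 7. The probability of success.** Combining (19) and (20) and integrating over the fibres gives

$$\mu(\mathcal G_H)\le O(N^2)\,\mu\{A\in\mathcal A^+:S(A,H)\in\mathcal E\}$$

We integrate this over $H$. By (10) and (12), the probability that $A\in\mathcal G_H$ is at most

$$O(N^2)\,\frac{\mu(\mathcal A^+)\,\nu(\mathcal E)}{\mu(\mathcal A)\,\nu(\mathcal S)}=O(N^2)\,\frac{\nu(\mathcal E)}{\nu(\mathcal S)} \tag{21}$$

Up to a phase factor, the unit vectors $y\perp e_1$ have a $1/N$-net with $O(N^{2m-4})$ points. Fix one of them. If $\alpha=0$, the condition $\|y^{\mathrm H}S\|=O(1/N)$ confines $2m$ real orthonormal coordinates of $S$ to intervals of length $O(1/N)$. If $\alpha>0$, it implies $\|y^{\mathrm H}S_1\|=O(1/N)$, which confines $2m-1$ coordinates of the Hermitian part $S_1$.

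In both cases $\nu(\mathcal E)/\nu(\mathcal S)=O(N^{-3})$. Hence (21) is $O(1/N)$, and Step 3 completes the proof. □

Theorems 1–3 together prove (3) and (4).

*Remark 2*
Inequality (15) shows why $M^{\mathrm H}$ does not help for fixed $\kappa>1$. Products with $M$ reduce the $s_i$ and products with $M^{\mathrm H}$ reduce the $s_i'$, at the same price. Success requires every pair $s_is'_{m+1-i}$ to be small, so no division of the work between the two sides lowers the total.

*Remark 3*
The matrices (11) satisfy $\|M^{-1}\|\le1/\delta$. Theorem 3 therefore remains valid if the singular values, as well as the eigenvalues, are required to stay at distance $\delta$ from zero.

## 4. RELATION TO PRECONDITIONING

Polynomial preconditioning, inner–outer iterations, block methods and randomized low-rank corrections are all algorithms in the sense of Section 1, provided that the products used in their construction are counted. For fixed $\kappa>1$, none of them lowers the leading worst-case cost of a single solve on $\mathcal M$.

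Incomplete factorizations and sparse approximate inverses use the matrix entries and change the class itself. For them, (3) strengthens the argument of Reference [1] in favour of reducing the Frobenius distance. With the other parameters fixed and $\gamma$ remaining above 1, each unit removed from $\lfloor\gamma\rfloor$ saves asymptotically $\Psi$ products in the worst case, even when the best possible solver is used afterwards.

For nearly normal matrices, the preconditioner of Section 2.2 does not depend on $b$. After a set-up of about $m(1-\alpha)\Psi$ products, each right-hand side costs about $(\alpha+\beta)\Psi$ products, and this coefficient is independent of $\gamma$.

## 5. CONCLUSION

For a fixed non-integer $\gamma>1$, a tolerance $\varepsilon_0\delta^\beta$ and $\delta\to0$, we have shown that:

(a) for every fixed $\kappa>1$, the minimum residual method attains the asymptotically least worst-case number of products among all randomized two-sided algorithms;

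(b) for $\kappa=1+\kappa_0\delta^\alpha$, the best one-sided algorithm saves asymptotically $(m-1)\min(\alpha,1/2)\Psi$ products, and an explicit deflation method achieves this.

The results concern exact arithmetic and are not uniform in $\gamma$. For $\alpha>0$ we have not determined whether products with $M^{\mathrm H}$ allow a further saving.

## APPENDIX A

The first two lemmas are known, and their short proofs are included for completeness. Lemma A1 is a form of the estimates of Winther [13] and Moret [14].

**Lemma A1**
For any non-singular $M$, the minimum residual method satisfies

$$\|r^k\|\le\left(\|M^{-1}\|^2\|I-M\|_{\mathrm F}^2/k\right)^{k/2}\|r^0\|$$

*Proof*
Assume $r^k\ne0$, and let $W=[w_1,\dots,w_k]$ be the Arnoldi basis. Then

$$\|r^k\|/\|r^0\|=\operatorname{vol}[w_1,MW]/\operatorname{vol}(MW)$$

The numerator is the product of $k$ subdiagonal entries of the Hessenberg form of $M$. Their squares sum to at most $\|I-M\|_{\mathrm F}^2$. The denominator is at least $\|M^{-1}\|^{-k}$. □

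**Lemma A2**
Let $G$ be normal, with a simple eigenvalue $\lambda$ at distance at least $g$ from the others and a corresponding unit eigenvector $e$. If $\|F\|\le g/4$, then $G+F$ has an eigenvalue within $\|F\|$ of $\lambda$, with an eigenvector within $O(\|F\|/g)$ of $e$.

*Proof*
For $0\le t\le1$, the eigenvalues of $G+tF$ stay within $\|F\|$ of the spectrum of $G$. By continuity, the isolated disc about $\lambda$ contains an eigenvalue $\lambda'$ of $G+F$. Its unit eigenvector $w$ satisfies $\|(G-\lambda'I)w\|\le\|F\|$. The component of $w$ orthogonal to $e$ therefore has norm at most $4\|F\|/(3g)$. □

The remaining lemmas use the notation of Section 3. For $0<\theta\le1/4$, define a compact set $\mathcal A_0$ as follows.

- If $\alpha=0$, let $h=\theta/(4N)$ and fix distinct points $z_1,\dots,z_N\in h(\mathbf Z+\mathrm i\mathbf Z)$ with $|z_j|\le h\sqrt{2N}$. The set consists of the matrices $T\Lambda T^{-1}$, where $T$ has unit diagonal, $\|T-I\|\le\theta$, and $\Lambda=\operatorname{diag}(\lambda_j)$ with $|\lambda_j-1-z_j|\le h/4$.

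- If $\alpha>0$, let $h=\theta/(2N^{3/2})$. The set consists of the matrices $A_1+\mathrm i\omega A_2$, where $\|A_2\|_{\mathrm F}\le1$ and the $j$th smallest eigenvalue of $A_1$ is within $h/4$ of $1+jh$.

In the first case $\|A-I\|_{\mathrm F}\le\theta$, and in the second $\|A_1-I\|_{\mathrm F}\le\theta$.

**Lemma A3**
There are compact sets $\mathcal A\subset\mathcal A^+$ that satisfy (10) and lie within distance $N^{-4}$ of $\mathcal A_0$, such that $\mathcal A^+$ contains the $N^{-7}$-neighbourhood of $\mathcal A$. Distances are measured in the norm $|\cdot|$.

*Proof*
It suffices to prove $\mu(\mathcal A_0)\ge\mathrm e^{-C_0N^2}$. Indeed, let $\mathcal A_j$ be the closed $jN^{-7}$-neighbourhood of $\mathcal A_0$. Since $2^{N^3}\mathrm e^{-C_0N^2}>1$, some $j<N^3$ has $\mu(\mathcal A_{j+1})\le2\mu(\mathcal A_j)$. These two sets have the required properties.

Let $\alpha=0$. The map $(T,\Lambda)\mapsto A=T\Lambda T^{-1}$ is injective and holomorphic, and

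$$T^{-1}(\mathrm dA)T=(T^{-1}\mathrm dT)\Lambda-\Lambda(T^{-1}\mathrm dT)+\mathrm d\Lambda$$

Conjugation by $T$ has determinant 1. On matrices with zero diagonal, the map sending $\mathrm dT$ to the off-diagonal part of $T^{-1}\mathrm dT$ is within $1/2$ of the identity. The real Jacobian is therefore at least $4^{-N^2}\prod_{i\ne j}|\lambda_i-\lambda_j|^2$.

The $l$th nearest neighbour of a lattice point is at distance at least $h\sqrt{l/8}$, and $|\lambda_i-\lambda_j|\ge|z_i-z_j|/2$. Thus

$$\prod_{i\ne j}|\lambda_i-\lambda_j|^2\ge\bigl((h^2/32)^{N-1}(N-1)!\bigr)^N\ge N^{-N^2}\mathrm e^{-O(N^2)}$$

An $N\times N$ matrix with independent centred entries of modulus at most 1 has norm $O(\sqrt N)$ with probability at least $1/2$ [15, Theorem 4.4.5]. Apply this to off-diagonal entries that are uniform in a disc whose radius is a small multiple of $\theta/\sqrt N$. It follows that the allowed matrices $T$ have volume at least $N^{-N^2}\mathrm e^{-O(N^2)}$. The allowed $\Lambda$ have volume $\mathrm e^{-O(N\log N)}$.

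Hence $\mathcal A_0$ has volume at least $N^{-2N^2}\mathrm e^{-O(N^2)}$. The density of $\mu$ on $\mathcal A_0$ is at least $(N^2/\pi)^{N^2}\mathrm e^{-N^2}$, which gives the bound.

Let $\alpha>0$. The condition on $A_2$ has probability at least $1/2$ by Markov's inequality. The ordered eigenvalues $x_j$ of the independent matrix $N(A_1-I)$ have the density [16]

$$\frac{2^{N(N-1)/2}}{\pi^{N/2}\,\Pi_N}\prod_{i<j}(x_j-x_i)^2\exp\Bigl(-\sum_jx_j^2\Bigr),\qquad \Pi_N=\prod_{j<N}j!=N^{N^2/2}\mathrm e^{O(N^2)}$$

On the prescribed box, the product of squared differences is at least $(Nh/2)^{N(N-1)}\Pi_N^2$, and $\sum x_j^2\le N^2$. The density there is at least $\mathrm e^{-O(N^2)}$, while the box has volume $\mathrm e^{-O(N\log N)}$. □

**Lemma A4**
If $\theta$ is sufficiently small in terms of $\gamma$ and $\kappa_0$, then for all $A\in\mathcal A$ and $S\in\mathcal S$ the matrix (11) belongs to $\mathcal M$ and satisfies $\|M^{-1}\|\le1/\delta$.

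*Proof*
We have $\|I-M\|_{\mathrm F}^2\le m+\theta^2+o(1)$, which is less than $\gamma$ for small $\theta$. Block inversion gives

$$\delta_1M^{-1}=\delta_1\begin{bmatrix}0&0\\0&A^{-1}\end{bmatrix}+\begin{bmatrix}I\\-A^{-1}B\end{bmatrix}(DSD)^{-1}\begin{bmatrix}I&-B^{\mathrm H}A^{-1}\end{bmatrix} \tag{A1}$$

Since $\|(DSD)^{-1}\|\le2N^2$, this implies $\|M^{-1}\|\le1/\delta$. Moreover,

$$M=\operatorname{diag}(0,A)+O(N^{-3}),\qquad \delta_1M^{-1}=\operatorname{diag}((DSD)^{-1},0)+O(N^{-1}) \tag{A2}$$

The matrix $DSD$ is within $\theta$ of $\operatorname{diag}(N^{-2},2,\dots,m)$. By Lemma A2 it has an eigenvector matrix $T_1=I+O(\theta)$, with a constant depending only on $m$. Its eigenvalues are non-zero, have moduli at most $m+1$, and are at least $1/2$ apart. Their reciprocals are therefore separated from each other and from zero by a positive constant.

Let $\alpha=0$, so that $A=T\Lambda T^{-1}+O(N^{-4})$. Conjugate both relations (A2) by $T_*=\operatorname{diag}(T_1,T)$ and apply Lemma A2. The first relation, with gaps at least $h/2$, gives eigenvectors of $T_*^{-1}MT_*$ within $O(N^{-2})$ of the last $N$ coordinate vectors. The second gives eigenvectors within $O(N^{-1})$ of the first $m$. Hence $M$ has the eigenvector matrix $T_*(I+O(N^{-1}))$. Its condition number is $1+O(\theta)+o(1)$, which is at most $1+\kappa_0$ for small $\theta$.

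Let $\alpha>0$, and let $M_0$ be the Hermitian matrix obtained from (11) with $A_1,S_1$ in place of $A,S$. By (11) and (A1),

$$\|M-M_0\|=O(\omega),\qquad \delta_1\|M^{-1}-M_0^{-1}\|=O(N^2\omega)$$

Relations (A2) hold for $M_0$ as well. Each of the $N$ largest eigenvalues of $M_0$ is thus at distance at least $N^{-2}$ from the others. Each of the $m$ largest eigenvalues of $\delta_1M_0^{-1}$ is at a distance from the others that is bounded below. By Lemma A2, every vector in an orthonormal eigenbasis of $M_0$ is within $O(N^2\omega)$ of an eigenvector of $M$. These eigenvectors form a basis with condition number

$$1+O(N^{5/2}\omega)=1+O(N^{-1/2}\delta^\alpha)\le\kappa \qquad\square$$
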